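# The Limits of Convolution in Two-Sample Inference for Non-Sparse Linear Models with Ordered Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution tests for two non-sparse linear models add the two responses. They rely on a convolution condition, which bounds by $s$ the column sparsity of a matrix determined by the designs. We determine how far this condition can be relaxed when all but $r$ of the $p$ coefficients are compared. The designs are Gaussian with bounded eigenvalues, their conditional covariance matrices are ordered, and the two errors have a common law. The coefficients are arbitrary under the null hypothesis, while the alternatives satisfy sparsity and moment conditions. If $\log p\le\sqrt n$ and the tested group has at least $n^2p^{\kappa}$ members for a fixed $\kappa>0$, the minimax separation is of order
$$\min\Big\{\sqrt{\tfrac{\log p}{n}}+\tfrac{s\log p}{n},\ \tfrac{(n+r)^{1/4}}{\sqrt n},\ 1\Big\}.$$
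Consistent testing therefore needs no convolution condition when $r=o(n^2)$. The middle term is unavailable to tests that see only the designs and the summed responses. It is also lost if either the ordering or the common error law is dropped. For Gaussian errors and strictly ordered alternatives, we further bound the local power of every test that is valid without the convolution condition. A variance ratio test attains this bound when $r=o(n)$ and an explicit combination of the two coefficient vectors is sparse.

**Keywords:** Two-sample test, Non-sparse models, Convolution condition, Minimax lower bound, Power envelope

**MSC Classification:** 62F03, 62C20, 62J05

## 1 Introduction

Regression studies now routinely record many more covariates than subjects. The usual inference tools for such data, such as the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), assume sparse coefficients. The limits of inference under that assumption were studied by Cai and Guo (2017) and, for general linear functionals, by Xie and Huang (2026). A second line of work moves the assumption from the coefficients to the design (Zhu and Bradic, 2018). Bradic et al. (2022) showed that the optimal separation for one coefficient is then $n^{-1/2}+s\log p/n$, where $s$ is the sparsity of one row of the precision matrix.

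Several two-sample tests are available. Städler and Mukherjee (2017) assumed sparse coefficients; Charbonnier et al. (2015) included equality of the design covariances in the null hypothesis; Gao and Wang (2022) allowed dense coefficients when $p$ is below the total sample size. Zhu and Bradic (2016) allowed dense coefficients and $p\gg n$ by convolving the samples, that is, by adding their responses. Shi et al. (2022) extended this method to the partial equivalence hypothesis
$$H_0:\ \beta_{A,G}=\beta_{B,G},\qquad G\subseteq\{1,\dots,p\}.$$
Their guarantees concern deviations of order $\sqrt{\log p/n}$. They require a *convolution condition*: a regression matrix $\pi_*$ built from the two designs must have column sparsity $o(\sqrt{n/\log^3p})$.

We ask how far this condition can be weakened, and what is lost by adding the responses. The simulations of Shi et al. have two features that their theory does not use. The errors have the same law in both samples, and one design covariance dominates the other. The second feature arises, for example, when a treatment adds independent perturbations to the covariates. We study the problem under these two features, with Gaussian designs, sparse alternatives and a large group $G$. There are three findings.

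1. The minimax separation stops growing with the sparsity of $\pi_*$ once it reaches $(n+r)^{1/4}/\sqrt n$. Here $r$ is the number of coefficients that are *not* tested.
2. No test based on the convolved sample has this property. For $r\le n$ and unrestricted $\pi_*$, the original samples detect deviations of order $n^{-1/4}$, while the convolved sample misses deviations of constant size.
3. For Gaussian errors and strictly ordered alternatives, the local power has an explicit upper bound. It is attained when $r=o(n)$ and a further sparsity condition holds under the alternative.

Our arguments draw on earlier work. The term $s\log p/n$, and the device of approximating one alternative by a mixture of nulls, follow Bradic et al. (2022). Hiding a dense signal in the error variance goes back to Ingster et al. (2010), and moment estimators of such a signal were studied by Dicker (2014). The rate $n^{-1/4}$ is familiar from honest confidence sets (Nickl and van de Geer, 2013). Residual variances are compared across environments in causal inference (Peters et al., 2016; Wang et al., 2024), and Section 3 uses the causal Dantzig estimator of Rothenhäusler et al. (2019). The main new step is a construction of null models that preserves both the ordering and the common error law (Lemma 1).

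Section 2 gives the minimax separation, and Section 3 studies local power. Section 4 concludes. All proofs are in the supplement.

## 2 Partial equivalence inference under ordered designs

In this section we recall the convolution model, introduce a test that uses the two responses separately, and state matching lower and upper bounds.

### 2.1 Notations

We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_{\rm op}$ for the operator norm. The positive semidefinite order is $\succeq$, the coordinate vectors are $\mathbf e_j$, and $x_+=\max(x,0)$. Total variation distance is denoted by TV. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We put
$$k=|G|,\qquad r=p-k,\qquad \lambda=\sqrt{\frac{\log p}{n}},\qquad \omega=\frac{(n+r)^{1/4}}{\sqrt n}.$$
A test has level $\alpha$ on a class of models if it rejects with probability at most $\alpha$ under each of them.

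### 2.2 Convolution regression model

For $S\in\{A,B\}$ we observe $n$ independent copies $(X_S,Y_S)$ of
$$y_S=x_S^T\beta_S+\varepsilon_S,\qquad x_S\sim N(0,\Sigma_S).\tag{2.1}$$
The two samples are independent, and the errors are independent of the designs. Let $\delta=\beta_{A,G}-\beta_{B,G}$, and decompose
$$x_{S,G}=\pi_S^Tx_{S,-G}+u_S,\qquad u_S\sim N(0,Q_S)\text{ independent of }x_{S,-G}.$$

The *convolved sample* is $(X_A,X_B,Y_A+Y_B)$. Following Shi et al. (2022), put $z=x_{A,G}-x_{B,G}$ and $w=(x_{A,G}+x_{B,G},\,x_{A,-G},\,x_{B,-G})$. Then
$$y_A+y_B=z^T\gamma_*+w^T\theta_*+\varepsilon_A+\varepsilon_B,\qquad z=\pi_*^Tw+u_*.\tag{2.2}$$
Here $\gamma_*=\delta/2$, $\theta_*=((\beta_{A,G}+\beta_{B,G})/2,\beta_{A,-G},\beta_{B,-G})$, and $u_*\sim N(0,\Sigma_{u_*})$ is independent of $w$. As in their power analysis, we measure the deviation from $H_0$ by
$$d=\|\Sigma_{u_*}\gamma_*\|_\infty .$$

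Fix $M\ge6$. Let $\mathcal P(s)$ be the class of models in which the eigenvalues of $\Sigma_A$ and $\Sigma_B$ lie in $[1/M,M]$ and every column of $\pi_*$ has at most $s$ nonzero entries. The value $s=\infty$ removes the convolution condition.

### 2.3 Convolution test and dispersion test

The Lasso of a response $Y$ on a design $X$ with $n'$ rows means a minimizer of
$$(2n')^{-1}\|Y-X\theta\|_2^2+K_1\lambda\|\theta\|_1 .$$
The constants $K_1$ and $K_2$ below are tuning parameters.

Our first test is the statistic of Shi et al., with Lasso estimators and a larger critical value. Let $Z$ and $W$ be the data matrices of $z$ and $w$. Let $\hat e$ be the Lasso residual of $Y_A+Y_B$ on $W$, and let $\hat\pi_*$ collect the Lassos of the columns of $Z$ on $W$. The *convolution test* rejects when
$$\|\hat e\|_2^2\le K_2n\quad\text{and}\quad n^{-1}\|(Z-W\hat\pi_*)^T\hat e\|_\infty>K_2(\lambda+s\lambda^2).\tag{2.3}$$

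The second test rests on an inequality. If both errors have variance $\sigma^2$, then for every vector $b'$,
$$\operatorname{Var}(y_S-x_{S,G}^Tb'\mid x_{S,-G})=\sigma^2+(\beta_{S,G}-b')^TQ_S(\beta_{S,G}-b').\tag{2.4}$$
Suppose that $Q_A\succeq Q_B$. Under $H_0$, this variance is at least as large in sample $A$ as in sample $B$, however badly $b'$ is chosen. Under an alternative, the choice $b'=\beta_{A,G}$ reverses the inequality by $\delta^TQ_B\delta$.

Algorithm 1 looks for this reversal. It uses cosines in place of squares, so its level needs no moment assumption. The statistic $\hat D$ accounts for nuisance signal left in sample $B$. We take $n$ to be a multiple of four, discarding at most three observations.

> **Algorithm 1. Dispersion test.**
>
> **Require:** the two samples, the group $G$, and $\zeta=(4M+8)^{-1/2}$.
>
> 1. On the first half of each sample, compute the Lasso $\hat\beta_A$ of $Y_A$ on $X_A$, and the Lasso $\hat\theta$ of $Y_B-X_{B,G}\hat\beta_{A,G}$ on $X_{B,-G}$. Define $\hat\beta_B$ by $\hat\beta_{B,G}=\hat\beta_{A,G}$ and $\hat\beta_{B,-G}=\hat\theta$.
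> 2. Split each second half into $N=n/4$ pairs, with within-pair differences $(\tilde x_{S,i},\tilde y_{S,i})$. Put $R_{S,i}=\tilde y_{S,i}-\tilde x_{S,i}^T\hat\beta_S$.
> 3. With $V_i=\tilde x_{B,i,-G}\sin(\zeta R_{B,i})$, compute
> $$\hat\Gamma_S=\frac1N\sum_i\cos(\zeta R_{S,i}),\qquad \hat D=\frac1{N(N-1)}\sum_{i\ne i'}V_i^TV_{i'} .$$
> If $r=0$, omit $\hat\theta$ and set $\hat D=0$.
>
> **Return:** reject $H_0$ when $\hat\Gamma_B\ge1/2$ and $\hat\Gamma_A-\hat\Gamma_B>K_2(\hat D_++\omega^2)$.

### 2.4 Theoretical results

**Assumption 2.1.** (i) $Q_A\succeq Q_B$. (ii) The errors $\varepsilon_A$ and $\varepsilon_B$ have the same law.

Part (i) follows from $\Sigma_A\succeq\Sigma_B$. Part (ii) allows any law, including laws without a mean. Let $\mathcal N(s)$ be the class of models in $\mathcal P(s)$ that satisfy $H_0$ and Assumption 2.1. Their coefficients may be dense and arbitrarily large.

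**Assumption 2.2.** (i) The errors have mean zero and variance at most one, and $\|\delta\|_2\le1$. (ii) Each of $\beta_A$, $\beta_B$, $\pi_*\delta$ and $\pi_B\delta$ has at most $q=\sqrt n/\log p$ nonzero entries.

Assumption 2.2 is used only for power. Part (ii) corresponds to Assumption 3.1(iv) of Shi et al., with an additional requirement on $\pi_B\delta$ that is void when $r=0$. Let $\mathcal A(s,\rho)$ be the class of models in $\mathcal P(s)$ that satisfy Assumptions 2.1 and 2.2 and have $d\ge\rho$.

**Theorem 1.** Fix $\kappa,\eta\in(0,1)$. There are constants $c>0$ and $n_0$, depending only on $M,\kappa,\eta$, with the following property. Let $n\ge n_0$, $\log p\le\sqrt n$, $k\ge n^2p^\kappa$ and $s\in\{2,3,\dots,\infty\}$. A test has power at most $\alpha+\eta$ at some model in $\mathcal A(s,\rho)$ in each of the following cases.

(a) It has level $\alpha$ on $\mathcal N(s)$, and $0<\rho\le c\min\{\lambda+s\lambda^2,\ \omega,\ 1\}$.

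(b) It has level $\alpha$ on $\mathcal N(s)$, it depends only on the convolved sample, and $0<\rho\le c\min\{\lambda+s\lambda^2,\ 1\}$.

(c) It has level $\alpha$ on the class obtained from $\mathcal N(s)$ by dropping either one of the two parts of Assumption 2.1, and $0<\rho\le c\min\{\lambda+s\lambda^2,\ 1\}$.

The proof uses only Gaussian errors and alternatives with a single nonzero coefficient. The next theorem shows that all three bounds are attained.

**Theorem 2.** Fix $\eta\in(0,1)$. There are positive constants $K_1,K_2,C,c,n_0$, depending only on $M$ and $\eta$, such that the following holds for $p\ge n\ge n_0$, $\log p\le\sqrt n$, every nonempty $G$ and every $s\ge1$.

(a) The dispersion test has level $\eta$ on $\mathcal N(\infty)$, and power at least $1-\eta$ on $\mathcal A(\infty,C\omega)$.

(b) If $s\lambda^2\le c$, the convolution test has level $\eta$ on all null models in $\mathcal P(s)$, and power at least $1-\eta$ on $\mathcal A(s,C(\lambda+s\lambda^2))$.

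Define the minimax separation as the infimum of those $\rho$ for which some test of $\mathcal N(s)$ against $\mathcal A(s,\rho)$ has both error probabilities at most $1/4$. Since $d\le M\|\delta\|_2$, the alternative class is empty for $\rho>M$. The two theorems therefore give the following.

**Corollary 1.** Under the conditions of Theorem 1, the minimax separation is of order $\min\{\lambda+s\lambda^2,\omega,1\}$. Among tests based on the convolved sample, it is of order $\min\{\lambda+s\lambda^2,1\}$.

For $r\le n$ the corollary reads as follows.

| Sparsity of $\pi_*$ | Convolved sample | Original samples |
|---|---|---|
| $s\le\sqrt{n/\log p}$ | $\sqrt{\log p/n}$ | $\sqrt{\log p/n}$ |
| $\sqrt{n/\log p}\le s\le n^{3/4}/\log p$ | $s\log p/n$ | $s\log p/n$ |
| $n^{3/4}/\log p\le s\le n/\log p$ | $s\log p/n$ | $n^{-1/4}$ |
| $s\ge n/\log p$ | $1$ | $n^{-1/4}$ |

If a conservative level is accepted, the separation $\sqrt{\log p/n}$ of Shi et al. thus persists up to $s\asymp\sqrt{n/\log p}$. When $\log p=o(\sqrt n)$, it persists no further. Without the convolution condition, the minimax separation tends to zero if and only if $r=o(n^2)$.

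## 3 Local power without the convolution condition

### 3.1 Variance ratio test

We now take centered Gaussian errors and seek the exact constant at the scale $n^{-1/4}$. When $Q_A-Q_B$ is positive definite, put
$$b=(Q_A-Q_B)^{-1}(Q_A\beta_{A,G}-Q_B\beta_{B,G}),\qquad \psi=\delta^T(Q_B^{-1}-Q_A^{-1})^{-1}\delta.\tag{3.1}$$
The reversal in (2.4) is largest at $b'=b$, where it equals $\psi$. Algorithm 2 estimates $b$ from a small part of the data and compares the two residual variances on the rest.

> **Algorithm 2. Variance ratio test.**
>
> **Require:** the two samples, $G$, a level $\alpha$, a constant $K_3$ and a sparsity bound $q_0\ge1$. Put $n_1=\lceil n^{3/4}(q_0\log p)^{1/2}\rceil$, and suppose that $n_2=n-r-n_1\ge1$.
>
> 1. For each $S$, premultiply $(X_{S,G},Y_S)$ by an $(n-r)\times n$ matrix that depends only on $X_{S,-G}$, has orthonormal rows and annihilates $X_{S,-G}$.
> 2. From the first $n_1$ rows, compute the empirical second moment matrix $\hat Q_S$ of the covariates and their empirical cross moment $\hat c_S$ with the response.
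> 3. Let $\hat b$ minimize $\|b'\|_1$ subject to
> $$\|\hat c_A-\hat c_B-(\hat Q_A-\hat Q_B)b'\|_\infty\le K_3\sqrt{\log p/n_1}.$$
> Set $\hat b=0$ if this is infeasible.
> 4. Compute the residual sums of squares $\mathrm{RSS}_S$ of $\hat b$ on the other $n_2$ rows.
>
> **Return:** reject $H_0$ when $\mathrm{RSS}_B/\mathrm{RSS}_A$ exceeds the $1-\alpha$ quantile of $F_{n_2,n_2}$.

### 3.2 Theoretical results

We consider a sequence of alternatives with $n,p\to\infty$.

**Assumption 3.1.**

(i) Both errors are $N(0,1)$, and the eigenvalues of $\Sigma_A$ and $\Sigma_B$ lie in $[2/M,M/3]$.

(ii) $Q_A-Q_B\succeq\kappa_0I$ for a fixed $\kappa_0>0$.

(iii) $k/n^2\to\infty$.

(iv) $r=o(n)$, $\|b\|_0\le q_0$ and $q_0\log p=o(\sqrt n)$.

Part (i) places the alternative inside the eigenvalue range of the null class. Part (ii) is a strict ordering, imposed only on the alternative. Part (iii) is needed only for the power bound, and part (iv) only for its attainment.

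**Theorem 3.** Let Assumption 3.1(i)–(iii) hold. Consider tests that have level $\alpha$ on the members of $\mathcal N(\infty)$ with centered Gaussian errors.

(a) If $\sqrt n\,\psi\to\ell\in(0,\infty)$, the upper limit of their power is at most $\Phi(\ell/2-z_\alpha)$.

(b) There is $\psi_0>0$, depending only on $M$ and $\kappa_0$, with the following property. If $0<\psi\le\psi_0$ and the tests depend only on the convolved sample, the upper limit of their power is at most $\alpha$.

Theorem 3 applies to every such sequence of alternatives, even if the tests are designed for that sequence.

**Theorem 4.** Algorithm 2 has level $\alpha$, in finite samples, at every null model with centered Gaussian errors that satisfies Assumption 2.1. Suppose that Assumption 3.1(i), (ii) and (iv) hold, that $K_3$ is a large enough constant depending on $M$, and that $\sqrt n\,\psi\to\ell\in(0,\infty)$. Then its power tends to $\Phi(\ell/2-z_\alpha)$.

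For example, if $\Sigma_A=2\Sigma_B$, then $b=2\beta_{A,G}-\beta_{B,G}$ and $\psi=2\delta^TQ_B\delta$. Under Assumption 3.1, the best local power is then $\Phi(\sqrt n\,\delta^TQ_B\delta-z_\alpha)+o(1)$. The convolved sample gives at most $\alpha+o(1)$.

## 4 Conclusion

For large groups, ordered Gaussian designs and a common error law, we have found the optimal separation from sparse alternatives at every sparsity level $s\ge2$ of the convolution matrix. Convolution is rate optimal until $s\log p/n$ reaches $(n+r)^{1/4}/\sqrt n$. Beyond that point, the useful information lies in the difference of the two residual dispersions, which adding the responses removes. Our lower bounds do not cover groups with $k=O(n^2)$, and our power guarantees do not cover general dense alternatives.

## Supplement: proofs

If $\bar P$ is a mixture of null models, a level $\alpha$ test has power at most $\alpha+\mathrm{TV}(P,\bar P)$ at $P$. If a likelihood ratio has second moment $J$, the corresponding TV distance is at most $\sqrt{J-1}$. For a mixture of the laws $N(\mu,I)$ against $N(0,I)$, this second moment is $E\exp(\mu^T\mu')$, where $\mu'$ is an independent copy of $\mu$. We use these facts throughout.

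### S.1 Null models close to a given model

Let $P^\circ$ be a model with centered Gaussian errors of variances $\sigma_S^2\in[1/2,2]$ and design eigenvalues in $[2/M,M/3]$. Suppose that $\Delta=Q_A-Q_B\succeq0$ and that $\delta=(Q_A^{-1}-Q_B^{-1})\xi$ for some $\xi\ne0$. Define
$$b=\beta_{A,G}-Q_A^{-1}\xi=\beta_{B,G}-Q_B^{-1}\xi,\qquad a_S=\xi^TQ_S^{-1}\xi,\qquad \psi=a_B-a_A,\qquad t=a_B^{1/4}.$$
These definitions agree with (3.1) when $\Delta$ is invertible. Note that $0\le\psi\le t^4$. We assume $t\le1/(12M^2)$. With $\bar\beta_S=\beta_{S,-G}+\pi_S\beta_{S,G}$, the observations satisfy
$$x_{S,G}=\pi_S^Tx_{S,-G}+u_S,\qquad y_S=x_{S,-G}^T\bar\beta_S+u_S^Tb+e_S,\tag{S.1}$$
where $e_S=u_S^TQ_S^{-1}\xi+\varepsilon_S$.

Put $\mu_B=1+8t^2$. We use either $\mu_A=\mu_B+\psi/t^2$ (*choice I*) or $\mu_A=\mu_B$ (*choice II*). In both cases $1+8t^2\le\mu_S\le1+9t^2\le2$, so that $\mu_S-1\ge t^2\mu_S^2/\sigma_S^2$. Attach independent standard normal variables $g_S,g_S'$ to each observation, and let
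$$h_S=t^{-1}u_S^TQ_S^{-1}\xi+\frac{t\mu_S}{\sigma_S^2}\,\varepsilon_S+\Big(\mu_S-1-\frac{t^2\mu_S^2}{\sigma_S^2}\Big)^{1/2}g_S'.$$
Direct calculation gives
$$\nu_S:=\operatorname{Var}h_S=\frac{a_S}{t^2}+\mu_S-1\le10t^2,\qquad \operatorname{Cov}(u_S,h_S)=\frac{\xi}{t},\qquad \operatorname{Cov}(e_S,h_S)=t(1+\nu_S).\tag{S.2}$$

Call $v\in\mathbb R^k$ *admissible* if
$$v^TQ_Av=1,\qquad \xi^Tv=0,\qquad \xi^TQ_B^{-1}Q_Av=0.$$
For such $v$, put $f_A=0$ and $f_B=\Delta v/(v^T\Delta v)^{1/2}$, with $f_B=0$ if $\Delta v=0$. Define
$$T_S(v)=Q_Av\,h_S+f_S\,g_S,\qquad u_S'=u_S+T_S(v).$$
Let $P_v$ be the law of the data obtained by replacing $u_S$ with $u_S'$ in (S.1), while keeping $x_{S,-G}$ and $e_S$ unchanged.

**Lemma 1.** The law $P_v$ is a model (2.1) that satisfies $H_0$, with centered Gaussian errors and design eigenvalues in $[1/M,M]$. Under choice I it satisfies Assumption 2.1(i), and it also satisfies Assumption 2.1(ii) if $\sigma_A^2-\sigma_B^2=\psi$. Under choice II it satisfies Assumption 2.1(ii) if $\sigma_A=\sigma_B$.

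*Proof.* By (S.2), the covariance matrix of $u_S'$ is
$$Q_S'=Q_S+f_Sf_S^T+t^{-1}(Q_Av\xi^T+\xi v^TQ_A)+\nu_SQ_Avv^TQ_A.\tag{S.3}$$
In both samples $(Q_S+f_Sf_S^T)v=Q_Av$. Hence
$$tQ_S'v=\xi+t(1+\nu_S)Q_Av=\operatorname{Cov}(u_S',e_S).$$
By joint normality, $\varepsilon_S'=e_S-tv^Tu_S'$ is independent of $(u_S',x_{S,-G})$. The coefficient vector on $G$ is therefore $b+tv$ in both samples. The new error variance is
$$a_S+\sigma_S^2-t^2(1+\nu_S)=\sigma_S^2-t^2\mu_S>0.$$
This proves the statements about Assumption 2.1(ii). Under choice I we have $\nu_A=\nu_B$. Thus $Q_A'-Q_B'=\Delta-f_Bf_B^T$, which is positive semidefinite by the Cauchy–Schwarz inequality.

The design covariance changes only in its $G\times G$ block, by $Q_S'-Q_S$. We have $0\preceq f_Sf_S^T\preceq\Delta\preceq(M/3)I$. Also $\|Q_Av\|_2^2\le M$ and $\|\xi\|_2^2\le Mt^4$. The last two terms of (S.3) together have operator norm at most $2Mt+10Mt^2\le1/M$. The eigenvalue bounds follow. ∎

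**Lemma 2.** Let $v,v'$ be independent draws from a prior on admissible vectors, and let $\bar P=E_vP_v$. Index the observations by $i$, and put
$$J=E_{v,v'}\exp\Big\{\sum_{S}\sum_{i=1}^nT_{S,i}(v)^TQ_S^{-1}T_{S,i}(v')\Big\},$$
which is a function of the $h_{S,i}$ and $g_{S,i}$. Then $\mathrm{TV}(P^\circ,\bar P)\le E\min\{1,\sqrt{J-1}\}$.

*Proof.* The vector $Q_S^{-1/2}u_S$ is standard normal. The variables $e_S$ and $h_S$ depend on it only through its component along $Q_S^{-1/2}\xi$. For every observation, condition on this component and on $x_{S,-G},\varepsilon_S,g_S,g_S'$. The orthogonal components remain independent and standard normal.

Admissibility gives $\xi^TQ_S^{-1}Q_Av=0$ for both samples, and $\xi^TQ_B^{-1}\Delta v=0$. So $Q_S^{-1/2}T_S(v)$ is orthogonal to $Q_S^{-1/2}\xi$. Conditionally, replacing $u_S$ by $u_S'$ is therefore a mean shift of the orthogonal components, and the likelihood ratio of the mixture has second moment $J$. The data are the same function (S.1) of these variables before and after the shift. Averaging the conditional bound proves the lemma. ∎

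### S.2 Proof of Theorem 1

All $o(1)$ terms below are uniform over the allowed $p,k,s$. After halving $c$, it suffices to treat two ranges. The first is $\rho\le c\lambda$. The second is $\rho\le c\min\{s\lambda^2,1\}$, with the additional bound $\rho\le c\omega$ in case (a).

**Step 1: the range $\rho\le c\lambda$.** This is the standard sparse detection bound. Let $P_0$ have identity design covariances, zero coefficients and $N(0,1)$ errors. Then $P_0\in\mathcal N(s)$. For $j\in G$, let $P_j$ be the same model with $\beta_A=\rho\,\mathbf e_j$. It has $\pi_*=0$ and $d=\rho$, so it belongs to $\mathcal A(s,\rho)$.

The likelihood ratio of $k^{-1}\sum_jP_j$ against $P_0$ has second moment
$$\frac1k(1-2\rho^2)^{-n/2}+\frac{k-1}{k}(1-\rho^4)^{-n/2}\le p^{2c^2-\kappa}+e^{c^4},$$
where we used $n\lambda^4\le1$. For small $c$ and large $n$, this is at most $1+\eta^2$. All three cases follow in this range.

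**Step 2: a sparse prior.** Now let $\rho\le c\min\{s\lambda^2,1\}$, and assume that $1\in G$. Let $P$ be the model with $N(0,1)$ errors and
$$\Sigma_A=I+\mathbf e_1\mathbf e_1^T,\qquad\Sigma_B=I,\qquad\beta_A=\rho\,\mathbf e_1,\qquad\beta_B=0.$$
Its matrix $\pi_*$ has one nonzero entry, and $d=4\rho/3$. Thus $P\in\mathcal A(s,\rho)$. In the notation of S.1,
$$\xi=-2\rho\,\mathbf e_1,\qquad t^2=2\rho,\qquad\psi=2\rho^2.$$
Let $P^\circ$ be any Gaussian model that differs from $P$ only in the following three respects: the error variances, which lie in $[1/2,2]$; the vector $\beta_{B,-G}$; and the covariance of $x_{B,-G}$, whose eigenvalues lie in $[1,2]$. We claim that, under either choice, there is a prior such that
$$P_v\in\mathcal P(s)\text{ for every }v\text{ in its support},\qquad \mathrm{TV}(P^\circ,E_vP_v)=o(1).\tag{S.4}$$

Put $m=\min(s-1,n)$. Take $m$ disjoint blocks in $G\setminus\{1\}$, each of size $k_0=\lfloor(k-1)/m\rfloor\ge k/(2m)$. Choose one position uniformly and independently in each block. Let $v$ equal $m^{-1/2}$ at these positions and zero elsewhere. Then $v$ is admissible, $Q_Av=Q_Bv=v$ and $f_B=0$.

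Under $P_v$, the vector $x_{S,G}$ is independent of $x_{S,-G}$. The only nonzero block of $\pi_*$ is therefore $(Q_A'+Q_B')^{-1}(Q_A'-Q_B')$. By (S.3), both $Q_S'$ agree with the identity outside the block indexed by $\{1\}\cup\operatorname{supp}(v)$. Each column of $\pi_*$ thus has at most $m+1\le s$ nonzero entries.

With $H=\sum_{S,i}h_{S,i}^2$, the quantity in Lemma 2 is
$$J=E_{v,v'}e^{Hv^Tv'}=\Big(1+\frac{e^{H/m}-1}{k_0}\Big)^m\le\exp\big(2p^{-\kappa}e^{H/m}\big).$$
Since $\nu_S\le20\rho$, we have $H\le80n\rho$ with probability $1-o(1)$. Take $c\le\kappa/320$. As $m\ge\min(s/2,n)$, this event implies $H/m\le(\kappa/2)\log p$, and hence $J\le\exp(2p^{-\kappa/2})$. This proves (S.4).

**Step 3: case (c).** Apply (S.4) with $P^\circ=P$. By Lemma 1, choice I gives null models that satisfy Assumption 2.1(i), and choice II gives null models that satisfy Assumption 2.1(ii).

**Step 4: case (b).** Obtain $P^\circ$ from $P$ by taking $\sigma_A^2=1+\rho^2$ and $\sigma_B^2=1-\rho^2$. The convolved sample has the same law under $P$ and $P^\circ$. Since $\sigma_A^2-\sigma_B^2=\psi$, choice I gives $P_v\in\mathcal N(s)$. The conclusion follows from (S.4).

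**Step 5: case (a).** Here we also have $\rho\le c\omega$. If $r\le n$, use the model $P^\circ$ of Step 4. Its Kullback–Leibler divergence from $P$ is
$$-\tfrac n2\log(1-\rho^4)\le n\rho^4\le2c^4.$$
Pinsker's inequality and (S.4) give the result for small $c$.

If $r>n$, put $\bar\psi=\psi/(1-\psi)$. For small $c$, we have $\bar\psi\le\min\{1,\,6c^2\sqrt r/n\}$. Draw $\vartheta$ uniformly from $\{\pm r^{-1/2}\}^r$. In the model $P$, replace $x_{B,-G}$ by $x_{B,-G}+\bar\psi^{1/2}\vartheta\,y_B$, and call the resulting law $P^\circ_\vartheta$. Recall that $y_B=\varepsilon_B$ under $P$. Hence $P_\vartheta^\circ$ is a model with
$$\operatorname{Cov}(x_{B,-G})=I+\bar\psi\vartheta\vartheta^T,\qquad\beta_{B,-G}=\frac{\bar\psi^{1/2}\vartheta}{1+\bar\psi},\qquad\sigma_A^2=1,\qquad\sigma_B^2=1-\psi.$$
By (S.4) with choice I, each $P_\vartheta^\circ$ is within $o(1)$ of a mixture over $\mathcal N(s)$.

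Given $Y_B$, the replacement is a Gaussian mean shift. The conditional second moment of the likelihood ratio of $E_\vartheta P_\vartheta^\circ$ against $P$ is
$$E_{\vartheta,\vartheta'}\exp\big(\bar\psi\|Y_B\|_2^2\,\vartheta^T\vartheta'\big)\le\exp\Big(\frac{\bar\psi^2\|Y_B\|_2^4}{2r}\Big).$$
This is at most $e^{72c^4}$ on the event $\|Y_B\|_2^2\le2n$, which has probability $1-o(1)$. The triangle inequality completes the proof for small $c$. ∎

### S.3 Proof of Theorem 2

Let $X$ have $n'\in[n/2,n]$ independent $N(0,\Sigma)$ rows and $p'\le2p$ columns, where the eigenvalues of $\Sigma$ lie in $[1/M,2M]$. This covers all designs used below, including $W$ and the data matrix $U$ of $u_*$. For $a\in\mathbb R^{n'}$, write $|a|=\|a\|_2/\sqrt{n'}$. Put $\Lambda=K_1\lambda$, with $K_1\ge1$.

Theorem 1 of Raskutti et al. (2010) states that, for universal constants $c',c''>0$ and with probability at least $1-c'e^{-c''n'}$,
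$$|X\theta|\ge\tfrac14\|\Sigma^{1/2}\theta\|_2-9\big(\max_j\Sigma_{jj}\cdot\log p'/n'\big)^{1/2}\|\theta\|_1\quad\text{for all }\theta.$$
On this event, for a constant $C_0$ depending on $M$,
$$\|\theta\|_2\le C_0(|X\theta|+\lambda\|\theta\|_1)\quad\text{for all }\theta.\tag{S.5}$$
If $e$ is independent of $X$, a Gaussian tail bound and a union bound give, after enlarging $C_0$ if necessary,
$$\|X^Te\|_\infty/n'\le C_0\lambda|e|\quad\text{with probability at least }1-4p^{-2}.\tag{S.6}$$

**Lemma 3.** Suppose that (S.5) holds and that $Y=X\theta^\circ+e+f$, where $\|\theta^\circ\|_0\le m$, $\|X^Te\|_\infty/n'\le\Lambda/2$, $|f|\le1$ and $\Lambda\sqrt m\le1/(16C_0)$. Then the Lasso error $a=\hat\theta-\theta^\circ$ satisfies
$$\|a\|_2^2+|Xa|^2+\Lambda\|a\|_1\le C(m\Lambda^2+|f|^2),$$
where $C$ depends only on $M$.

*Proof.* Compare the Lasso objective at $\hat\theta$ and $\theta^\circ$, and use $|f||Xa|\le|f|^2+|Xa|^2/4$. This gives
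$$\tfrac14|Xa|^2+\tfrac\Lambda2\|a\|_1\le R:=|f|^2+2\Lambda\sqrt m\,\|a\|_2 .$$
By (S.5),
$$\|a\|_2\le2C_0(\sqrt R+R)\le4C_0|f|+8C_0^2\Lambda\sqrt m+\tfrac12\|a\|_2 .$$
Solving for $\|a\|_2$ and substituting in $R$ proves the lemma. ∎

Below, "with high probability" means with probability at least $1-\eta/20$ for $n\ge n_0$. Each argument uses fewer than twenty such events. In every application of Lemma 3, the entries of $e$ have second moments bounded in terms of $M$. By (S.6) and Markov's inequality, we can fix $K_1$ so that the condition on $X^Te$ holds with high probability. Constants $C$ may depend on $M,\eta,K_1$, but not on $K_2$.

**Part (a).** Condition on the first halves of the samples. For a new observation, put
$$L_S=x_S^T(\beta_S-\hat\beta_S),\qquad\tau_S^2=\operatorname{Var}L_S,\qquad\chi=\operatorname{Cov}(x_{B,-G},L_B).$$
Let $\varphi$ be the common characteristic function of the errors. Independence and Gaussian integration by parts give
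$$\Gamma_S:=E\hat\Gamma_S=|\varphi(\zeta)|^2e^{-\zeta^2\tau_S^2},\qquad EV_i=2\zeta\Gamma_B\chi.\tag{S.7}$$
Put $D=\|EV_i\|_2^2=E\hat D$. Since $\operatorname{Cov}(V_i)\preceq2MI$, the variance formula for U-statistics gives
$$\operatorname{Var}\hat D\le\frac{8MD}{N}+\frac{8M^2r}{N(N-1)}.$$
By Chebyshev's inequality, with high probability,
$$|\hat\Gamma_A-\Gamma_A|+|\hat\Gamma_B-\Gamma_B|\le Cn^{-1/2},\qquad|\hat D-D|\le D/2+C\omega^2.\tag{S.8}$$
Note that $n^{-1/2}\le\omega^2$.

*Level.* Under $H_0$, the vector $a=\beta_{S,G}-\hat\beta_{S,G}$ is the same in both samples. Therefore
$$\tau_B^2=a^TQ_Ba+\chi^T\operatorname{Cov}(x_{B,-G})^{-1}\chi\le a^TQ_Aa+M\|\chi\|_2^2\le\tau_A^2+M\|\chi\|_2^2.$$
If $\Gamma_B<1/4$, then (S.8) gives $\hat\Gamma_B<1/2$, and the test accepts. Otherwise, (S.7) gives
$$\Gamma_A-\Gamma_B\le\zeta^2M\|\chi\|_2^2\le4MD.$$
By (S.8), it follows that $\hat\Gamma_A-\hat\Gamma_B\le8M\hat D_++C\omega^2$. The test again accepts if $K_2$ is large enough.

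*Power.* Since $q\lambda^2=n^{-1/2}$, Lemma 3 gives $\|\hat\beta_A-\beta_A\|_2\le Cn^{-1/4}$ with high probability. Put $\theta^\circ=\beta_{B,-G}-\pi_B\delta$, which has at most $2q$ nonzero entries. Then
$$y_B-x_{B,G}^T\hat\beta_{A,G}=x_{B,-G}^T\theta^\circ+(\varepsilon_B-u_B^T\delta)+x_{B,G}^T(\beta_{A,G}-\hat\beta_{A,G}).$$
The second term is independent of $x_{B,-G}$. The vector $f$ formed by the third term satisfies $|f|\le Cn^{-1/4}$ with high probability, because $\hat\beta_A$ is independent of sample $B$. Lemma 3 now gives $\|\hat\theta-\theta^\circ\|_2\le Cn^{-1/4}$.

From the identity
$$L_B=-u_B^T\delta+x_{B,-G}^T(\theta^\circ-\hat\theta)+x_{B,G}^T(\beta_{A,G}-\hat\beta_{A,G})$$
we obtain
$$\tau_A+\|\chi\|_2+\big|\tau_B-(\delta^TQ_B\delta)^{1/2}\big|\le Cn^{-1/4}.$$
In particular $\tau_B^2\le M+1$. The bound $\cos x\ge1-x^2/2$ then gives $\Gamma_B\ge1-\zeta^2(1+\tau_B^2)\ge3/4$. By (S.7) and (S.8), we have $\hat\Gamma_B\ge1/2$ and $\hat D_+\le C\omega^2$.

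Recall that $\|\delta\|_2\ge d/M$. If $d/\omega$ exceeds a large constant, then
$$\Gamma_A-\Gamma_B\ge\Gamma_B\zeta^2(\tau_B^2-\tau_A^2)\ge\frac{3\zeta^2}{8M}\|\delta\|_2^2.$$
Taking that constant large in terms of $K_2$ makes the test reject.

**Part (b).** Since $\log p\le\sqrt n$, every column of $U$ satisfies $|U_j|^2\le4M$, simultaneously with probability $1-o(1)$. Apply (S.6), a union bound over $j$, and Lemma 3 to the columns of $\hat\pi_*$. This is permitted when $s\lambda^2\le c$ for small $c$. The Lasso optimality conditions give $\|W^T\hat e\|_\infty/n\le\Lambda$. Hence, with high probability,
$$n^{-1}\|(Z-W\hat\pi_*)^T\hat e-U^T\hat e\|_\infty\le\Lambda\max_j\|\hat\pi_{*,j}-\pi_{*,j}\|_1\le Cs\lambda^2.\tag{S.9}$$

*Level.* Under $H_0$, the matrix $U$ is independent of $(W,Y_A+Y_B)$, and hence of $\hat e$. By (S.6), with high probability, $|\hat e|^2\le K_2$ implies $\|U^T\hat e\|_\infty/n\le C_0\sqrt{K_2}\,\lambda$. Together with (S.9), this prevents rejection when $K_2$ is large.

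*Power.* By (2.2), $Y_A+Y_B=W\theta^\circ+e$. Here $\theta^\circ=\theta_*+\pi_*\gamma_*$ has at most $3q$ nonzero entries, and $e$ has entries $u_*^T\gamma_*+\varepsilon_A+\varepsilon_B$, independent of $W$. By Lemma 3, the Lasso error $a$ satisfies $|Wa|^2+\lambda\|a\|_1\le Cn^{-1/2}$ with high probability. In particular, $|\hat e|^2\le K_2$ with high probability for large $K_2$.

Let $j$ attain the maximum in the definition of $d$. Chebyshev's inequality bounds the deviation of $U_j^Te/n$ from $(\Sigma_{u_*}\gamma_*)_j$ by $Cn^{-1/2}$. By (S.6), the term $U_j^TWa/n$ has absolute value at most $C\lambda\|a\|_1\le Cn^{-1/2}$. With (S.9), the statistic in (2.3) is thus at least $d-C(n^{-1/2}+s\lambda^2)$ with high probability. It exceeds the critical value when $d/(\lambda+s\lambda^2)$ is large enough. ∎

### S.4 Proof of Theorem 3

Let $P$ be the alternative. Obtain $P^\circ$ from it by taking $\sigma_A^2=1+\psi/2$ and $\sigma_B^2=1-\psi/2$. Assumption 3.1(ii) gives $Q_A\succeq(1+\kappa_0/M)Q_B$. So the vector $\xi$ of S.1 exists, and
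$$a_B\le(1+M/\kappa_0)\psi.\tag{S.10}$$
The conditions of S.1 therefore hold whenever $0<\psi\le\psi_0$, for a small $\psi_0$. By Lemma 1 with choice I, every $P_v$ is a member of $\mathcal N(\infty)$ with centered Gaussian errors.

The two linear constraints on admissible vectors define a subspace of dimension $m\ge k-2$. Choose a basis $v_1,\dots,v_m$ of this subspace that is orthonormal for $Q_A$ and orthogonal for $\Delta$. Let $v=m^{-1/2}\sum_j\varsigma_jv_j$, where the $\varsigma_j$ are independent uniform signs. Then $v$ is admissible. Moreover, $v^T\Delta v$ does not depend on the signs and is at least $\kappa_0/M$.

It follows that $T_{S,i}(v)$ is a linear function of $\varsigma$, with squared operator norm at most $C(h_{S,i}^2+g_{S,i}^2)/m$. The exponent in Lemma 2 is therefore $\varsigma^T\Xi\,\varsigma'$, for a matrix $\Xi$ with $\|\Xi\|_{\rm op}\le Cn/m$ with probability $1-o(1)$. On this event,
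$$J\le E_\varsigma\exp\big(\|\Xi^T\varsigma\|_2^2/2\big)\le\exp\big(m\|\Xi\|_{\rm op}^2/2\big)\le\exp(Cn^2/m)\to1.$$
Hence every test under consideration rejects with probability at most $\alpha+o(1)$ under $P^\circ$.

The convolved sample has the same law under $P$ and $P^\circ$. This proves (b).

For (a), the models $P$ and $P^\circ$ differ only in their error variances. Under either model, a Taylor expansion gives
$$\log\frac{dP}{dP^\circ}=\frac\psi4\sum_{i=1}^n(\varepsilon_{B,i}^2-\varepsilon_{A,i}^2)+\frac{n\psi^2}8+o_P(1).$$
The right side converges in law to $N(\ell^2/8,\ell^2/4)$ under $P$, and to $N(-\ell^2/8,\ell^2/4)$ under $P^\circ$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\ell/2-z_\alpha)$. ∎

### S.5 Proof of Theorem 4

By rotation invariance, Step 1 of Algorithm 2 produces $n-r$ independent copies of $(u_S,\,u_S^T\beta_{S,G}+\varepsilon_S)$. Given $\hat b$, the statistic is therefore an $F_{n_2,n_2}$ variable multiplied by the ratio of the two variances (2.4) at $b'=\hat b$, with sample $B$ in the numerator. Under $H_0$ and Assumption 2.1, this ratio is at most one. This proves the statement about the level.

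For the power, use $\Delta,\xi,a_S,e_S$ as defined in S.1, and put $\lambda_1=\sqrt{\log p/n_1}$. Assumption 3.1(iv) and the definition of $n_1$ give
$$n_2/n\to1,\qquad q_0\lambda_1^2=o(n^{-1/2}),\qquad q_0\lambda_1\to0.$$
By (S.10), $a_S\to0$. The vector $\hat c_A-\hat c_B-(\hat Q_A-\hat Q_B)b$ is an average of $n_1$ copies of $u_Ae_A-u_Be_B$, whose mean is $\xi-\xi=0$. Bernstein's inequality for products of Gaussian variables shows that, with probability tending to one, $b$ is feasible and $\|\hat Q_A-\hat Q_B-\Delta\|_\infty\le K_3\lambda_1$.

On this event, put $\hat v=\hat b-b$. Since $\|\hat b\|_1\le\|b\|_1$, we have $\|\hat v\|_1\le2\sqrt{q_0}\,\|\hat v\|_2$. Therefore
$$\kappa_0\|\hat v\|_2^2\le\hat v^T\Delta\hat v\le2K_3\lambda_1\|\hat v\|_1+K_3\lambda_1\|\hat v\|_1^2\le4K_3\lambda_1\sqrt{q_0}\,\|\hat v\|_2+4K_3\lambda_1q_0\|\hat v\|_2^2.$$
It follows that $\|\hat v\|_2^2=o_P(n^{-1/2})$.

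The residual variance in sample $S$ is $1+a_S-2\xi^T\hat v+\hat v^TQ_S\hat v$. Both variances tend to one in probability. The one for $B$ exceeds the one for $A$ by
$$\psi-\hat v^T\Delta\hat v=(\ell+o_P(1))/\sqrt n.$$
Since $\sqrt{n_2}\log F_{n_2,n_2}$ converges in law to $N(0,4)$, the variable $\sqrt{n_2}\log(\mathrm{RSS}_B/\mathrm{RSS}_A)$ converges to $N(\ell,4)$. The critical value on this scale tends to $2z_\alpha$. The power therefore tends to $\Phi(\ell/2-z_\alpha)$. ∎
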